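# When Can Symbolic Regression Beat Brute Force?

Claude

*Autonomous unpublished manuscript*

## Abstract

Given $d$ features, symbolic regression (SR) can find a bounded-size expression with $k$ variable leaves by trying about $d^k$ candidates. Soubki & Cranmer (2026) showed that the exponent is at least $k^{1-o(1)}$ under the exponential time hypothesis. We ask when it can be cut by a constant factor for exact fitting. Under the strong exponential time hypothesis (SETH), we answer this for every finite library of total, continuous real operators that contains addition. If the operators have arity at most $a$ and avoid two local configurations, *folds* and *corners*, then about $d^{ak/(a+1)}$ operator evaluations, inversions and comparisons per data point suffice. Otherwise $d^{(1-o(1))k}$ time is necessary. We construct libraries for which the fraction $a/(a+1)$ is optimal under SETH. Thus unary and binary operators can give the fractions $2/3$ and $1$, but nothing in between. If $k$ instead counts distinct variables and subtraction is also available, then under SETH only affine libraries allow such a saving.

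## 1 Introduction

Algebra takes its name from *al-jabr*, al-Khwarizmi's word for moving a subtracted term to the other side of an equation. The same move saves work when the equation is unknown. To find four features with $y=x_1+x_2+x_3+x_4$, we need not try all quadruples. We can list the pairs $x_1+x_2$, list the remainders $y-x_3-x_4$, and look for a match.

Symbolic regression searches over much richer equations, built from a library of operators. Soubki & Cranmer (2026) identify the choice of features as a source of its difficulty. They prove that choosing $k$ of $d$ features takes time $d^{k^{1-o(1)}}$ under the exponential time hypothesis (ETH), and conclude that enumeration is close to optimal. That bound does not distinguish $d^k$ from $d^{k/2}$. Its hard instances use addition alone, where the trick above applies. So how far can the bound be raised, and how does the answer depend on the library?

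We study these questions for exact fitting by expressions of bounded size. The answer can be read off the operators one at a time. An operator has a *fold* if, as a function of one argument, it is neither constant nor injective. It has a *corner* if three vertices of an axis-parallel rectangle share a value that the fourth does not. Sine has a fold, and multiplication has a corner at zero. We call a library with neither *tame*. Table 1 lists the results.

| $k$ counts | Library | Time in $d$ | Reference |
|---|---|---|---|
| Leaves | Tame, arity $\le a$ | $O(d^{ak/(a+1)}\log d)$ | Thm. 1 |
| Leaves | Continuous, has $+$, not tame | Needs $d^{(1-o(1))k}$ | Thm. 2 |
| Variables | Continuous, has $+$ and $-$, not affine | Needs $d^{(1-o(1))k}$ | Thm. 3 |
| Leaves | An explicit tame library of arity $a$ | Needs $d^{(a/(a+1)-o(1))k}$ | Thm. 4 |
| Leaves | Continuous, has $+$ and a constant line section | Needs $d^{(1/2-o(1))k}$ | Thm. 5 |

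*Table 1.* Results for exact fitting with bounded size. The upper bound counts operator inversions at unit cost. The lower bounds assume SETH.

We review earlier work (§2) and fix definitions (§3). We then give the algorithm (§4), prove that enumeration is optimal for the remaining libraries (§5), and show that the algorithm's exponent cannot be lowered in general (§6). We close with implications (§7) and open problems (§8).

## 2 Background

**Complexity of SR** Virgolin & Pissis (2022) proved that SR is NP-hard, and Soubki & Cranmer (2026) gave the parameterized analysis that we sharpen. Bartlett et al. (2024) use exhaustive enumeration in practice. For Boolean formulas, ten Cate (2026) classifies fitting problems according to the permitted connectives.

**Searching from Both Ends** Meet-in-the-middle search for sums is due to Horowitz & Sahni (1974). Pushing a target down a tree by inverting operators is known as semantic backpropagation in genetic programming (Pawlak et al., 2015), and is also used in program synthesis (Polozov & Gulwani, 2015). Munafo's program RIES searches both sides of an equation at once. If every operator is injective in each argument, Theorem 1 follows by combining these ideas with a balanced tree cut, as in Brent (1974). The new ingredient is Lemma 2. It handles operators that ignore an argument on some rows, which is what brings the algorithm up to the boundary of hardness.

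**Fine-Grained Lower Bounds** Pătraşcu & Williams (2010) proved that $k$-SUM needs time $d^{\Omega(k)}$ under ETH, and that $k$-SET COVER needs time $d^{k-o(1)}$ under SETH. Since a product vanishes when one factor does, the second result already gives the essence of Theorem 2 for multiplication, and similarly for maximum. Our reductions use their split-and-list method, which goes back to Williams (2005). To our knowledge, the classification of libraries and the tight fractional exponents are new.

## 3 Preliminaries

### 3.1 Symbolic Regression

**Definition 1** (Library). A *library* $\mathcal O$ over a set $D$ with $|D|\ge2$ is a finite set of constants in $D$ and total operators $D^r\to D$. Each operator is assumed to depend on all its arguments, and $a\ge2$ bounds the arities. The library is *real* if $D=\mathbb R$, and *continuous* if its operators are.

Expressions are trees over $\mathcal O$ and the features $x_1,\dots,x_d$. Size is the number of nodes. A dataset has $n$ rows $(\mathbf x_i,y_i)\in D^d\times D$, and $f$ *fits* it if $f(\mathbf x_i)=y_i$ for all $i$.

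**Problem 1** ($k$-Leaf SR). Given a dataset and integers $k\le s$, decide whether it is fit by an expression of size at most $s$ with at most $k$ variable leaves.

**Problem 2** ($k$-Variable SR). The same question with at most $k$ distinct variables, each of which may be repeated.

Problem 2 is the at-most-$k$ problem of Soubki & Cranmer (2026), with zero loss and an added size bound. The size bound ensures that enumeration solves both problems with $f(s)\,n\,d^k$ operations.

### 3.2 Fine-Grained Complexity

Fix $k$, $s$ and a finite set $\Sigma\subseteq D$ of permitted data entries. Expressions then take only finitely many values, so each problem becomes an ordinary decision problem, free of questions about real arithmetic.

**Definition 2** (Exponent). Let $c(k)$ be the infimum of all $c$ such that, for every $s$ and every finite $\Sigma$, Problem 1 is solvable in time $O(d^c\,\mathrm{poly}(n))$. The *exponent* of $\mathcal O$ is
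$$e(\mathcal O)=\limsup_{k\to\infty}c(k)/k.$$
Define $e_{\rm var}(\mathcal O)$ in the same way from Problem 2.

Both exponents are at most $1$.

SETH (Impagliazzo & Paturi, 2001) states that for every $\eta>0$ there is a $w$ such that $w$-SAT on $N$ variables cannot be solved in time $O(2^{(1-\eta)N})$. By the sparsification lemma (Impagliazzo et al., 2001; Calabro et al., 2006), we may enlarge $w$ and also assume that each variable occurs in at most $w$ clauses. We call such formulas *$w$-sparse*, and assume that no clause repeats a variable.

### 3.3 Folds and Corners

A *line section* of an operator is obtained by fixing all arguments but one. A *plane section* is obtained by fixing all but two.

**Definition 3** (Tame). An operator has a *fold* if some line section is neither constant nor injective. It has a *corner* if some plane section $b$ has points with
$$b(u,v)=b(u',v)=b(u,v')\ne b(u',v').$$
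It is *tame* if it has neither. A library is tame if all its operators are.

A corner requires non-injective line sections in both directions. Hence $+$, $-$, $\exp$, $\tanh$ and the analytic quotient $u/\sqrt{1+v^2}$ are tame on $\mathbb R$. On $(0,\infty)$, the operators $+$, $\times$, $\div$, $\sqrt{\cdot}$ and $u^v$ are tame. The analytic quotient and the power both have constant sections, at $u=0$ and $u=1$ respectively. On $\mathbb R$, multiplication, squaring, $|\cdot|$, $\max$ and $\sin$ are not tame.

## 4 When Brute Force Can Be Beaten

Throughout this section, $\mathcal O$ is a tame library over an arbitrary set $D$.

### 4.1 Pushing the Target Down

A *skeleton* is an expression whose variable leaves are empty slots. Fix a skeleton and a path $\nu_0,\dots,\nu_L$ starting at its root. A *context* for $\nu_L$ assigns features to the slots outside the subtree of $\nu_L$. In each row, a context makes the value at $\nu_j$ a line section applied to the value at $\nu_{j+1}$.

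We compute a *demand* for each row along the path. The demand at the root is the target. Suppose the demand at $\nu_j$ is a value $c$.

- If the section does not attain $c$, the context is *invalid*.
- If the section is injective and attains $c$, the demand at $\nu_{j+1}$ is the preimage of $c$.
- If the section is constantly $c$, the row is *free* at $\nu_{j+1}$ and at all later nodes.

These cases are exhaustive because there are no folds. By induction, a filled skeleton fits the data exactly when its context is valid and its value at $\nu_L$ meets the demand in every row that is not free.

Let $M_j$ be the set of free rows at $\nu_j$. We call $M=(M_1,\dots,M_L)$ the *pattern* of a valid context. Contexts with a common pattern can be matched against subtrees by sorting, but each new pattern needs a new sort. We therefore need to bound the number of patterns. The absence of corners does this, because it lets us recognize a free row from the demand.

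**Lemma 1.** *Let $b$ be a plane section of a tame operator, and suppose $b(u,v)=b(u',v')$. Then $b(\cdot,v)$ is constant if and only if $b(\cdot,v')$ is.*

*Proof.* Suppose $b(\cdot,v)$ is constantly $c$. For any $u''$ we have $b(u',v)=b(u'',v)=b(u',v')=c$. There is no corner, so $b(u'',v')=c$. The converse is symmetric. $\square$

**Lemma 2** (Few Patterns). *Suppose contexts have $t$ slots, and let $\Gamma_M$ be the set of valid contexts with pattern $M$. Then*
$$\sum_M|\Gamma_M|^{1-1/a}\le d^{\,t(1-1/a)}.$$

*Proof.* Assume some context is valid. Let $C$ be a random valid context, with any distribution, and let $M$ be its pattern. Writing $\mathrm H$ for entropy, we first show
$$(a-1)\mathrm H(C)+\mathrm H(M)\le(a-1)\,t\log d.\tag{1}$$

**One step.** Fix $j<L$. Let $S=(S_1,\dots,S_r)$ be the assignments to the $r\le a-1$ off-path children of $\nu_j$, which have $t_j$ slots in total. Write $S_{-i}$ for $S$ with $S_i$ omitted. Let $Y$ collect the assignments at earlier nodes of the path. Put $W=(M_1,\dots,M_j)$, which is a function of $Y$, and put $m=M_{j+1}$. Two facts hold.

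1. The pair $(W,S)$ determines $m$. Indeed, $m$ consists of $M_j$ and the rows whose section is constant.
2. For each $i$, the pair $(Y,S_{-i})$ determines $m$. In a row outside $M_j$, this pair fixes the demand at $\nu_j$. It also fixes the plane section in the path child and the $i$th off-path child. The context is valid, so the demand is attained, and Lemma 1 applies.

The second fact gives
$$\mathrm H(S\mid Y)=\mathrm H(S_{-i}\mid Y)+\mathrm H(S_i\mid Y,S_{-i})\le \mathrm H(S_{-i})+\mathrm H(S_i\mid W,m,S_1,\dots,S_{i-1}).$$
For $r\ge1$, summing over $i$ yields
$$r\,\mathrm H(S\mid Y)\le(r-1)\,t_j\log d+\mathrm H(S\mid W,m).$$
By the first fact, $\mathrm H(S\mid W,m)+\mathrm H(m\mid W)=\mathrm H(S\mid W)\le t_j\log d$. Hence
$$r\,\mathrm H(S\mid Y)+\mathrm H(m\mid W)\le r\,t_j\log d.$$
This also holds for $r=0$, when both sides vanish. Since $\mathrm H(S\mid Y)\le t_j\log d$, we may replace $r$ by $a-1$. Summing over $j$ and applying the chain rule proves (1).

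**Choice of distribution.** Let $Z$ be the sum in the statement. Choose $M$ with probability $|\Gamma_M|^{1-1/a}/Z$, and then choose $C$ uniformly from $\Gamma_M$. The left side of (1) equals
$$a\,\mathrm H(M)+(a-1)\,\mathbb E\log|\Gamma_M|=a\log Z.\qquad\square$$

### 4.2 The Algorithm

We charge one unit for evaluating an operator and one for comparing two values in a fixed order on $D$. We also charge one unit for inverting a line section at a given value, with the answer being no solution, a unique solution, or all of $D$.

**Theorem 1** (Tame Libraries). *Let $\mathcal O$ be tame with arity at most $a$. For $k>a$ and $d\ge2$, $k$-Leaf SR is solvable with*
$$f(s)\cdot n\cdot d^{\,ak/(a+1)}\log d$$
*operations, for some function $f$. In particular, $e(\mathcal O)\le a/(a+1)$.*

*Proof.* Treat each skeleton of size at most $s$ with at most $k$ slots separately. If it has at most $k/(a+1)$ slots, enumerate its assignments. Otherwise, let $\nu$ be a lowest node whose subtree has more than $k/(a+1)$ slots. This node is internal because $k>a$.

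Let $\nu'$ be a child of $\nu$ with the most slots, say $p$. Let the other children have $q$ slots in total, and let $t$ slots lie outside the subtree of $\nu$. Then
$$p\le\frac{k}{a+1},\qquad q\le(a-1)p,\qquad t<\frac{ak}{a+1},\qquad t+p+q\le k.$$

**Algorithm.** Enumerate the $d^t$ contexts for $\nu$, compute their demands, and group the valid ones by pattern.

- If $|\Gamma_M|\ge d^p$, evaluate all $d^{p+q}$ assignments below $\nu$. Restrict their values to the rows that are not free, and match them against the demands of $\Gamma_M$ by sorting.
- If $0<|\Gamma_M|<d^p$, extend each context in $\Gamma_M$ in all $d^q$ ways to a context for $\nu'$. Group the valid extensions by their patterns at $\nu'$. For each group, evaluate the $d^p$ assignments below $\nu'$ and match in the same way.

Accept if any match occurs. This is correct by the description of fitting in §4.1.

**Running time.** Each listed item costs $n\log d$ times a function of $s$, so it suffices to count items. There are $d^t$ initial contexts.

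By Lemma 2, the assignments in the first case and the extensions in the second number at most
$$d^q\sum_M\min(|\Gamma_M|,d^p)\le d^{\,q+p/a}\sum_M|\Gamma_M|^{1-1/a}\le d^{\,q+p/a+t(a-1)/a}.$$
The exponent is at most $((a-1)k+p)/a$, because
$$aq+p+(a-1)t\le(a-1)k+q-(a-2)p\le(a-1)k+p.$$

Lemma 2 applied at $\nu'$ shows that the second case creates at most $d^{(t+q)(a-1)/a}$ groups in all. Each adds $d^p$ items, so the exponent is again at most $((a-1)k+p)/a$. Finally, $p\le k/(a+1)$ makes this at most $ak/(a+1)$.

For fixed $s$ and finite $\Sigma$, only finitely many values and demands can arise. The unit-cost operations are then table lookups, which gives the bound on $e(\mathcal O)$. $\square$

*Remark 1.* For $\{+,\times,\div\}$ on positive rationals, all intermediate bit-lengths are within a factor $f(s)$ of the input bit-length. The $d^{2k/3}$ bound therefore holds in the bit model, up to a polynomial factor in that length.

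## 5 When Brute Force Is Optimal

### 5.1 Forcing the Shape

A reduction to SR must rule out unintended expressions. A constant number of extra rows does this for every library.

**Lemma 3** (Shape Forcing). *Let $F(t_1,\dots,t_k)$ be an expression of size $s$ over a real library, whose function depends on all $k$ variables. There is a finite set $T\subset\mathbb R^k$ with the following property. Divide the features into $k$ classes. For each $z\in T$, include a row with target $F(z)$ in which all features of class $j$ equal $z_j$. Then every fitting expression with size at most $s$ and at most $k$ distinct variables computes $F(x_{i_1},\dots,x_{i_k})$, for some features $x_{i_j}$ in class $j$.*

*Proof.* There are finitely many expressions of size at most $s$ in $t_1,\dots,t_k$. For each whose function differs from $F$, put a point of disagreement into $T$.

Take a fitting expression and replace each feature of class $j$ by $t_j$. The result agrees with $F$ on $T$, hence everywhere. It must therefore mention every $t_j$. At most $k$ features were used, so exactly one came from each class, and the replacement only renamed variables. $\square$

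Every choice of one feature per class makes $F$ fit these extra rows. It therefore suffices to prove hardness of *$F$-selection*: choose one feature from each class so that $F$ fits the data. Hardness transfers to Problem 2, and also to Problem 1 if $F$ is *read-once*, meaning that each variable occurs once.

### 5.2 Lower Bound for Number of Leaves

**Definition 4** (OR Gate). A *$G$-input OR gate* is an expression $\Phi(u_1,\dots,u_G,\mathbf v)$ that depends on all its variables, together with reals $\alpha_i\neq\beta_i$, a vector $\mathbf v^*$ and a target $y^*$. We require, for $u\in\prod_i\{\alpha_i,\beta_i\}$, that
$$\Phi(u,\mathbf v^*)=y^*\iff u_i=\beta_i\text{ for some }i.$$
The variables in $\mathbf v$ are *helpers*.

**Lemma 4.** *If a real library contains $+$ and a continuous operator $h$ that is not tame, then it has a read-once $G$-input OR gate for every $G$.*

*Proof.* We build the gate by steps of the form
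$$E\ \longmapsto\ h(\dots,E+z,\dots),\tag{2}$$
where $z$ and the other arguments of $h$ are fresh variables.

Such a step preserves dependence on all variables. For the fresh ones, this holds because $h$ depends on all its arguments. Varying an old variable along a suitable line moves $E$ through an interval of positive length. A nonconstant line section of $h$ is nonconstant on some translate of that interval, and $z$ supplies the translation.

We construct $E_1,\dots,E_G$ so that, with helpers fixed, $E_i$ takes a value $p_i$ at $(\alpha_1,\dots,\alpha_i)$ and a single value $q_i\ne p_i$ at the other $2^i-1$ inputs. Start with $E_1=u_1$, $\alpha_1=0$ and $\beta_1\ne0$. At the end, take $\Phi=E_G$ and $y^*=q_G$.

**Case 1: a corner and no fold.** Let $b(x,\beta)=b(x',\beta)=b(x,\alpha)=c\ne b(x',\alpha)$. Then $x\neq x'$, so $b(\cdot,\beta)$ is constant, while $b(\cdot,\alpha)$ is injective. Set
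$$E_{i+1}=b(E_i+v,\ u_{i+1}),\qquad v^*=x-q_i,\qquad(\alpha_{i+1},\beta_{i+1})=(\alpha,\beta).$$
Its value is $c$ except when $E_i=p_i$ and $u_{i+1}=\alpha$, as required.

**Case 2: a fold.** Let $g$ be a line section that is neither constant nor injective. If $g$ is nonincreasing, replace it by $x\mapsto g(g(x)+v^*)$, where $v^*$ is chosen by the translation argument above to keep it nonconstant. The new function is nondecreasing and not injective, and applying it takes two steps of the form (2).

We claim that there are a compact interval $I$, a number $\delta_0>0$, and a set $\Lambda$ equal to $(0,\infty)$, $(-\infty,0)$ or $\mathbb R\setminus\{0\}$, with the following property. For each $\delta\in\Lambda$ with $|\delta|<\delta_0$, some $x$ satisfies
$$x,\,x+\delta\in I,\qquad g(x+\delta)=g(x+2\delta),\qquad g(x+\delta)-g(x)\in\Lambda.\tag{3}$$

Suppose first that $g$ is nondecreasing. It is constant on a maximal closed interval of positive length, which has a finite endpoint $c$. Take $\delta_0$ smaller than that length, $I=[c-\delta_0,c+\delta_0]$ and $x=c-\delta$. Then (3) holds with $\Lambda=(0,\infty)$ if $c$ is a left endpoint, and with $\Lambda=(-\infty,0)$ if it is a right endpoint.

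Suppose instead that $g$ is not monotone, and take $\Lambda=\mathbb R\setminus\{0\}$. On some compact interval $I$, either the maximum of $g$ is above both endpoint values or the minimum is below both. The cases are symmetric, so let a maximum at $c$ exceed both endpoint values by at least $\theta>0$. Choose $\delta_0$ so that $[c-\delta_0,c+\delta_0]\subseteq I$ and $g$ changes by less than $\theta/2$ over distances at most $\delta_0$ in $I$.

The difference $g(z+\delta)-g(z)$ is nonnegative at $z=c-\delta$ and nonpositive at $z=c$. It thus vanishes at some $z$ between them, where $g(z)>g(c)-\theta/2$. Now follow the sequence $z,z-\delta,z-2\delta,\dots$. Its last point in $I$ is within $\delta_0$ of an endpoint, so its value is below $g(c)-\theta/2$. The first point $x$ of the sequence with $g(x)\ne g(z)$ therefore lies in $I$ and satisfies (3). This proves the claim.

Given $E_i$, apply (3) with $\delta_i=q_i-p_i$, and set
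$$E_{i+1}=g(E_i+u_{i+1}),\qquad\alpha_{i+1}=x-p_i,\qquad\beta_{i+1}=\alpha_{i+1}+\delta_i.$$
The argument of $g$ is $x$ when every input takes its $\alpha$ value. Otherwise it is $x+\delta_i$ or $x+2\delta_i$. So the invariant holds, with $\delta_{i+1}=g(x+\delta_i)-g(x)\in\Lambda$. By uniform continuity on $I$, choosing $\delta_1=\beta_1\in\Lambda$ close enough to zero keeps $|\delta_1|,\dots,|\delta_G|$ below $\delta_0$. $\square$

Appendix A works through an example. The helpers cost leaves, so the reduction must keep their number independent of $k$.

**Theorem 2** (Folds and Corners Are Hard). *Assume SETH. If a real library $\mathcal O$ contains $+$ and a continuous operator that is not tame, then $e(\mathcal O)=1$.*

*Proof.* Fix $0<\varepsilon<1$, and take $w$ from SETH with $\eta=\varepsilon/3$. Put $G=w^2$. Let $\Phi$ be the gate from Lemma 4, with $K$ helpers, and let $k>K+G$.

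**Reduction.** Given a $w$-sparse formula on $N$ variables, greedily color the variables with $G$ colors so that no clause contains two of the same color. Split each color into one or more blocks of at most
$$\ell=\lceil N/(k-K-G)\rceil$$
variables. This needs at most $k-K$ blocks. Add empty blocks to reach exactly that number.

- **Features:** Each block is a class, with one feature for each truth assignment to the block. Each helper is a class with one feature.
- **Expression:** Obtain $F$ from $\Phi$ by replacing $u_i$ with the sum of the class variables of color $i$. Then $F$ is read-once and depends on all $k$ variables.
- **Rows:** Each clause gives a row with target $y^*$ and helper values $\mathbf v^*$. A feature of color $i$ has value $\beta_i-\alpha_i$ if its assignment satisfies the clause, and $0$ otherwise. We then add $\alpha_i$ to every feature in the first block of color $i$.

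**Correctness.** Selections correspond to truth assignments. A clause has at most one literal of color $i$. The sum for that color is therefore $\beta_i$ if there is such a literal and it is true, and $\alpha_i$ otherwise. Hence $F$ fits a row exactly when its clause is satisfied.

**Running time.** After applying Lemma 3, we have $d\le k2^\ell$ and $n=O(N)$. For fixed $k$, only finitely many expressions $F$ can arise. Thus $s$ takes finitely many values, and all entries lie in a finite set independent of the formula. An $O(d^{(1-\varepsilon)k}\mathrm{poly}(n))$ algorithm would decide satisfiability in time
$$2^{(1-\varepsilon)Nk/(k-K-G)}\,\mathrm{poly}(N).$$
For every sufficiently large $k$, this contradicts SETH. $\square$

**Corollary 1** (Dichotomy). *Assume SETH. Let $\mathcal O$ be a continuous library of arity at most $a$, either on $\mathbb R$ and containing $+$, or on $(0,\infty)$ and containing $\times$. If $\mathcal O$ is tame, then $e(\mathcal O)\le a/(a+1)$. Otherwise $e(\mathcal O)=1$.*

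*Proof.* On $\mathbb R$, combine Theorems 1 and 2. Taking logarithms turns the second setting into the first and preserves tameness and exponents. $\square$

*Remark 2.* The hard instances may have irrational entries. Rational entries suffice if the library is continuous and $h$ is $\times$, $\max$, $|\cdot|$ or squaring. Continuity lets us choose $T$ rational in Lemma 3. The gates can use the corner at $0$ for $\times$, the section $\max(x,0)$ for $\max$, and $x=-3\delta/2$ for the last two.

### 5.3 Lower Bound for Number of Variables

When variables can be repeated at no cost, any nonlinearity can be turned into a fold.

**Theorem 3** (Distinct Variables). *Let $\mathcal O$ be a continuous real library containing $+$ and $-$. If all its operators are affine, then $e_{\rm var}(\mathcal O)\le1/2$. Otherwise, assuming SETH, $e_{\rm var}(\mathcal O)=1$.*

*Proof.* In the affine case, each candidate computes $c_0+\sum_{j\le k}c_jx_{i_j}$, and the number of coefficient vectors is bounded in terms of $s$. For each, move half the terms to the other side and match two lists of length at most $d^{\lceil k/2\rceil}$.

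Now let $h$ be a non-affine operator. A continuous function that preserves midpoints is affine, so $h(\mathbf x+\mathbf z)+h(\mathbf x-\mathbf z)\ne2h(\mathbf x)$ for some $\mathbf x,\mathbf z$. By continuity we may take $\mathbf z=\mathbf m/Q$, with $\mathbf m$ an integer vector and $Q$ a positive integer. The function
$$g(t)=h(\mathbf x+t\mathbf m)+h(\mathbf x-t\mathbf m)$$
is continuous and even, and $g(1/Q)\ne g(0)$. It is therefore neither constant nor injective. It is computed by an expression in $t$ and helpers holding $\mathbf x$.

The construction in Case 2 of Lemma 4, applied to $g$, gives an expression with the values required of an OR gate. These values force dependence on each $u_i$. Replace any helper on which the expression does not depend by $u_1$. We obtain an OR gate that may repeat variables, and the reduction of Theorem 2 now applies to Problem 2. $\square$

## 6 Lower Bounds for Tame Libraries

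### 6.1 The Fraction $a/(a+1)$ Is Optimal

Consider addition with a small bump at the origin:
$$h_a(u_1,\dots,u_a)=u_1+\dots+u_a+\tfrac12\max\bigl(0,\ 1-|u_1|-\dots-|u_a|\bigr).$$
This operator is continuous and strictly increasing in each argument, so it is tame. On integer inputs it equals the sum, except that $h_a(\mathbf 0)=1/2$.

**Theorem 4** (Tightness). *Assume SETH. For every $a\ge2$,*
$$e(\{+,h_a\})=\frac{a}{a+1}.$$

The idea is to let $a$ branches hold a truth assignment and one more branch hold a checksum. The checksum cancels the linear part of $h_a$, leaving the bump to detect violated clauses. The checksum resembles the index constraint in Convolution-3SUM (Pătraşcu, 2010).

*Proof.* Theorem 1 gives the upper bound. For the lower bound, fix $\varepsilon$ and $w$ as in Theorem 2, and let $L$ be a large constant.

**Reduction.** Put $m=\lceil N/(aL)\rceil$ and $B=a2^L$. After padding, write a truth assignment as $a$ vectors $z_1,\dots,z_a\in\{0,\dots,2^L-1\}^m$. Introduce one more vector $z_0\in\{0,\dots,B-1\}^m$. Split the $m$ positions into $\kappa=\lfloor k/(a+1)\rfloor$ intervals of length at most $\lceil m/\kappa\rceil$.

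For each $i\in\{0,\dots,a\}$ and each interval, create a class with one feature for every choice of $z_i$ on that interval. Let $U_i$ be the sum of the $\kappa$ class variables belonging to $z_i$. To reach exactly $k$ classes, add to $U_0$ further classes, each with a single zero feature. Set
$$F=h_a(U_1,\dots,U_a)+U_0.$$
This expression is read-once and strictly increasing in every variable.

In any row, we can make $U_i$ any affine function of $z_i$. Each feature holds the contribution of its own interval, and the first interval also holds the constant term. We use two kinds of rows.

- **Checksum rows:** For each position $j$, set $U_i=z_{i,j}+1$ for $i\ge1$ and $U_0=-z_{0,j}$. The target is $a$.
- **Clause rows:** For each clause, let $j_1,\dots,j_r$, with $r\le w$, be the positions holding its variables. Put $\lambda(z)=\sum_{\tau=1}^rB^{\tau-1}z_{j_\tau}$. Consider each choice $\zeta_1,\dots,\zeta_a$ of digits on these positions that falsifies the clause. For each, add a row with target $0$ and
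$$U_i=\lambda(z_i)-\lambda(\zeta_i)\quad(i\ge1),\qquad U_0=\sum_{i=1}^a\lambda(\zeta_i)-\lambda(z_0).$$

**Correctness.** In checksum rows, the arguments of $h_a$ are positive integers. These rows are therefore fit exactly when $z_0=z_1+\dots+z_a$.

Assume this holds. Then $U_0+\dots+U_a=0$ in every clause row. So $F=0$ unless $U_1=\dots=U_a=0$, in which case $F=1/2$. By uniqueness of base-$B$ expansions, the exception occurs exactly when every $z_i$ agrees with $\zeta_i$ on the chosen positions. Thus some selection fits all rows if and only if the formula is satisfiable.

**Running time.** There are $O(N)$ rows, with integer entries bounded in terms of $a$, $L$ and $w$. Lemma 3 adds constantly many fixed rows. Moreover,
$$\log_2d\le\Bigl(1+\frac{\log_2a}{L}\Bigr)\frac{N}{a\kappa}+O(1).$$
An $O(d^{(1-\varepsilon)ak/(a+1)}\mathrm{poly}(n))$ algorithm would decide satisfiability in time $2^{\rho N}\mathrm{poly}(N)$, where
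$$\rho=(1-\varepsilon)\Bigl(1+\frac{\log_2a}{L}\Bigr)\frac{k}{(a+1)\kappa}.$$
For large $L$ and all sufficiently large $k$, we have $\rho<1-\varepsilon/2$, contradicting SETH. $\square$

### 6.2 Familiar Operators

The operator $h_a$ was designed for the reduction. A weaker bound holds for several operators in common use.

**Theorem 5** (Constant Sections). *Assume SETH. If a real library $\mathcal O$ contains $+$ and a continuous operator $h$ with a constant line section, then $e(\mathcal O)\ge1/2$.*

*Proof.* By Theorem 2, we may assume that $h$ is tame. It then has both a constant and an injective section in the same argument. Changing the other arguments one at a time gives a plane section $b$ with $b(\cdot,\beta)\equiv c$ and $b(\cdot,\alpha)$ injective.

Choose $p$ with $b(p,\alpha)\ne c$. Put $\alpha'=p-b(p,\alpha)$ and $\varphi(x)=b(x,\alpha)+\alpha'$. Then $\varphi$ is injective and fixes $p$. Choose $q_0\ne p$ and let $q_i=\varphi(q_{i-1})$, so that every $q_i\ne p$.

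**Reduction.** Color a $w$-sparse formula with $G$ colors as in Theorem 2. Let $E_0$ be a helper with value $p$, and set
$$E_i=b(E_{i-1},u_i)+u_i'\qquad(1\le i\le G),$$
with fresh helpers for the fixed arguments of $h$. By the argument for (2), $E_G$ depends on all its variables. Let $K$ be its number of helpers.

Split the colors into $\lfloor(k-K)/2\rfloor$ blocks as before. Give each block of color $i$ two classes, one summed into $u_i$ and one into $u_i'$. Add a zero class to one sum if needed to reach $k$. A selection now specifies two truth assignments. Call color $i$ *off* if $(u_i,u_i')=(\alpha,\alpha')$, so that $E_i=\varphi(E_{i-1})$.

- **Consistency rows:** For a Boolean variable of color $i$, turn all other colors off and use target $p$. Let $u_i$ be $\beta$ if the variable is true in the first assignment, and $\alpha$ otherwise. Let $u_i'$ be $p-c$ if it is true in the second, and $\alpha'$ otherwise.
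- **Clause rows:** Use target $q_G$. Let $u_i$ be $\beta$ if the first assignment makes a literal of color $i$ in the clause true, and $\alpha$ otherwise. Let $u_i'$ be $q_i-c$ if the second assignment does, and $\alpha'$ otherwise.

Each of these values depends on at most one Boolean variable, so the sums can realize it.

**Correctness.** In a consistency row, $E_i=p$ if the assignments agree on the variable. Otherwise $E_i=p\pm(b(p,\alpha)-c)\ne p$. Since $\varphi$ is injective and fixes $p$, these rows are fit exactly when the assignments coincide.

Given this, consider a clause row. If the clause is satisfied, its last satisfying color $i$ gives $E_i=q_i$, and hence $E_G=q_G$. If not, $E_G=p\ne q_G$.

Here $n=O(N)$, the entries lie in a fixed finite set, and $\log_2d\le 2N/(k-O(1))+O(1)$. Lemma 3 and SETH therefore exclude time $O(d^{(1-\varepsilon)k/2}\mathrm{poly}(n))$ for all large $k$. $\square$

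Under SETH, the exponent thus lies in $[1/2,2/3]$ for $+$ with the analytic quotient. After taking logarithms, the same holds for $\{+,\times,\div,u^v\}$ on positive data.

## 7 Discussion

### 7.1 Practical Implications

**Choosing Operators** Nonlinearity alone does not determine the cost of searching by number of leaves. Under SETH, adding $\exp$ or cubing to $\{+,-\}$ leaves an exponent of at most $2/3$, while adding squaring raises it to $1$. The domain matters as well. The library $\{+,\times\}$ has exponent at most $2/3$ on positive data and exponent $1$ on real data.

**Choosing a Complexity Measure** Charging for each occurrence of a variable can make search faster than charging for each distinct variable. For $\{+,-,\exp\}$, the first measure gives an exponent of at most $2/3$, and the second gives $1$ under SETH.

### 7.2 Limitations

**Noise** Theorem 1 needs an exact fit. With a tolerance on each row, even $\{+\}$ can require a sum of $0/1$ features to lie in $[1,k]$. This is $k$-SET COVER, so SETH rules out the saving.

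**Scope** The dichotomy concerns total continuous operators and finitely many constants. It does not cover fitted constants or unbounded expression size. The algorithm stores large lists, and the lower bounds are worst-case and asymptotic in $k$.

## 8 Conclusion

For exact fitting with bounded size, we have determined under SETH which continuous libraries containing addition require $d^{(1-o(1))k}$ time for $k$ variable leaves. They are exactly those with a fold or a corner. All others have exponent at most $a/(a+1)$, and some attain it.

**Open Problems**

- **Ordinary arithmetic:** What is the exponent of $\{+,\times,\div\}$ on positive data? We prove only that it is at most $2/3$.
- **Other exponents:** Does any binary library have an exponent strictly between $1/2$ and $2/3$?
- **Subtraction:** Does Theorem 3 hold without it?

## References

Bartlett, D. J., Desmond, H., and Ferreira, P. G. Exhaustive symbolic regression. *IEEE Transactions on Evolutionary Computation*, 2024.

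Brent, R. P. The parallel evaluation of general arithmetic expressions. *Journal of the ACM*, 1974.

Calabro, C., Impagliazzo, R., and Paturi, R. A duality between clause width and clause density for SAT. *CCC*, 2006.

Horowitz, E. and Sahni, S. Computing partitions with applications to the knapsack problem. *Journal of the ACM*, 1974.

Impagliazzo, R. and Paturi, R. On the complexity of $k$-SAT. *Journal of Computer and System Sciences*, 2001.

Impagliazzo, R., Paturi, R., and Zane, F. Which problems have strongly exponential complexity? *Journal of Computer and System Sciences*, 2001.

Munafo, R. RIES: Find algebraic equations, given their solution. Software.

Pătraşcu, M. Towards polynomial lower bounds for dynamic problems. *STOC*, 2010.

Pătraşcu, M. and Williams, R. On the possibility of faster SAT algorithms. *SODA*, 2010.

Pawlak, T. P., Wieloch, B., and Krawiec, K. Semantic backpropagation for designing search operators in genetic programming. *IEEE Transactions on Evolutionary Computation*, 2015.

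Polozov, O. and Gulwani, S. FlashMeta: A framework for inductive program synthesis. *OOPSLA*, 2015.

Soubki, A. and Cranmer, M. How hard is science? *ICML*, PMLR 306, 2026.

ten Cate, B. Fitting and learning basis-restricted propositional formulas. arXiv:2609.08961, 2026.

Virgolin, M. and Pissis, S. P. Symbolic regression is NP-hard. *Transactions on Machine Learning Research*, 2022.

Williams, R. A new algorithm for optimal 2-constraint satisfaction and its implications. *Theoretical Computer Science*, 2005.

## A Reduction Example

We illustrate Lemma 4 with $g(x)=x^2$, for which $x=-3\delta/2$ gives $g(x)\ne g(x+\delta)=g(x+2\delta)$.

Start with $(\alpha_1,\beta_1)=(0,2)$. Then $x=-3$, so $(\alpha_2,\beta_2)=(-3,-1)$. The expression $E_2=(u_1+u_2)^2$ equals $9$ at $(\alpha_1,\alpha_2)$ and $1$ at the other three inputs.

The new gap is $\delta_2=-8$. Then $x=12$, so $(\alpha_3,\beta_3)=(3,-5)$. The values of $E_3=(E_2+u_3)^2$ are:

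| | $u_3=3$ | $u_3=-5$ |
|:---:|:---:|:---:|
| $E_2=9$ | 144 | 16 |
| $E_2=1$ | 16 | 16 |

With target $16$, the expression $((u_1+u_2)^2+u_3)^2$ fits exactly when at least one input takes its $\beta$ value. A single row therefore checks a clause with three literals.
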